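\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Convex models for the higher-order DC algorithm: which ones keep the optimal rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convex models for the higher-order DC algorithm}
\institute{}
\maketitle

\begin{abstract}
Necoara's higher-order algorithm for minimizing a difference of convex functions $f-g$ has convex subproblems when $g$ is linearized. With second-order models of both functions it needs only $\mathcal{O}(\epsilon^{-3/2})$ iterations, but convexity is lost. We ask whether the two properties can be had together. Keeping a positive semidefinite portion of the Hessian of $g$ does not work: every such convex model needs $\Omega(\epsilon^{-2})$ iterations in the worst case. In contrast, setting the negative eigenvalues of $\nabla^2 f-\nabla^2 g$ to zero preserves the optimal complexity, with no steps along eigenvectors, no bound on the Hessian and no dependence on the dimension. We then determine the worst-case complexity of every eigenvalue modification $\sigma$ of at most linear growth with $\sigma(0)=0$. The optimal order survives exactly when $\sigma(t)=\mathcal{O}(|t|)$ near zero, and replacing each negative eigenvalue $t$ by $|t|^a$, $a\in[0,1]$, gives $\Theta(\epsilon^{-(6-3a)/(3-a)})$. The analysis also yields an optimal Newton method given by one explicit formula. Finally, a single ball constraint forces all methods based on convex upper models back to $\Omega(\epsilon^{-2})$.
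\end{abstract}

\section{Introduction}
This paper concerns the difference of convex (DC) problem
\begin{equation}\label{eq:problem}
\min_{x\in\rset^n} F(x):=f(x)+\psi(x)-g(x),
\end{equation}
where $f$ and $g$ are convex with Lipschitz continuous Hessians and $\psi$ is proper, lower semicontinuous and convex. We count the iterations needed to find an $\epsilon$-stationary point, that is, a point satisfying
\[ S_F(x):=\text{dist}\big(0,\nabla f(x)-\nabla g(x)+\partial\psi(x)\big)\le\epsilon. \]

\noindent The classical DC algorithm (DCA) minimizes a convex upper model of $F$ at each iteration \cite{LePha:18}. Its worst-case complexity is of order $\epsilon^{-2}$, the same as for gradient descent \cite{AbbKle:21,GraToi:26}. Necoara \cite{Nec:24} introduced the higher-order DC algorithm (HO-DC), which replaces $f$ and $g$ by regularized Taylor polynomials of degrees $p$ and $q$. For $q=1$ and enough regularization its model is convex, and the proved complexity is no better than $\mathcal{O}(\epsilon^{-2})$. For $p=q=2$ it becomes the cubic Newton method \cite{NesPol:06}. The complexity $\mathcal{O}(\epsilon^{-3/2})$ is then optimal \cite{CarDuc:20}, but the model is nonconvex. This suggests looking between the two choices of $q$: \textit{can one use the curvature of $g$ only as far as the model stays convex, and still obtain the rate of $q=2$?}

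\medskip

\noindent Convexifying a Newton model is an old idea. One may shift the Hessian, truncate its negative eigenvalues or reverse their signs, see \cite{Gre:67}, \cite[Section 3.4]{NocWri:06} and \cite{DauPas:14,PatMok:19}. Convex upper models built from second-order information are also studied in \cite{WanZha:25}. On general nonconvex problems, the bound obtained for the shifted Newton method \cite{UedYam:10}, for sum-of-squares Taylor models \cite{ZhuCar:24} and for shifted third-order models \cite{CaiZhu:26} is $\mathcal{O}(\epsilon^{-2})$. The Newton methods that reach the exponent $3/2$ with positive definite systems, some of them up to a logarithm, add a second kind of step to deal with negative curvature \cite{BirMar:17,RoyWri:18,GraJer:23,ZhoXu:25,HeZha:26,SFN:26}. The theory of inexact Hessians \cite{CarGou:11} does not apply either, since it requires a Hessian error along the step that vanishes with the step length. \textit{We are not aware of an $\mathcal{O}(\epsilon^{-3/2})$ bound for a Newton method that only minimizes convexified models, nor of a criterion telling which convexifications admit one.}

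\medskip

\noindent\textit{Contributions.} We prove the following, with $\psi=0$ except in the last statement of (iii).

(i) If the Hessian in the HO-DC model with $p=q=2$ is replaced by its positive part, then $\sum_{k\ge1}\|\nabla F(x_k)\|^{3/2}\le12\sqrt M\,(F(x_0)-F^*)$, where $M$ is the regularization parameter (Theorem \ref{th:proj}). Up to an additive logarithm, the same complexity holds for the explicit iteration (Theorem \ref{th:explicit})
\begin{equation}\label{eq:explicit}
x_{k+1}=x_k-\Big([\nabla^2F(x_k)]_++\sqrt{M\|\nabla F(x_k)\|}\,I\Big)^{-1}\nabla F(x_k).
\end{equation}

(ii) For a general eigenvalue modification $\sigma$, the worst-case complexity is of order $(\kappa_\sigma(\epsilon)/\epsilon)^{3/2}$, with $\kappa_\sigma$ given by formula \eqref{eq:kappa}. The upper bound holds in all dimensions (Theorem \ref{th:upper}) and is attained in the plane (Theorem \ref{th:lower}). In particular, reversing the signs of the negative eigenvalues is optimal too.

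(iii) Shifting the Hessian costs $\Omega(\epsilon^{-2})$ iterations, and so does every convex model that keeps a positive semidefinite portion of $\nabla^2g$ (Theorem \ref{th:slow}). If $\psi$ is the indicator of a disc, no convex upper models of any form improve on this order (Theorem \ref{th:disc}).

\section{Notations and preliminaries}
We use the Euclidean norm for vectors and the spectral norm for matrices. The letter $c$ denotes positive absolute constants, which may change from line to line. Functions of a symmetric matrix $A$ act on its eigenvalues. Thus $t_+=\max(t,0)$ and $t_-=\max(-t,0)$ give $A=A_+-A_-$ and $|A|=A_++A_-$. For an interval $J$, we write $P_AJ$ for the spectral projector of $A$ associated with $J$.

The map $A\mapsto A_+$ has no Lipschitz constant independent of the dimension \cite{Kat:73}. Hence we cannot compare consecutive convexified Hessians in norm. We rely instead on a form of the Davis--Kahan theorem \cite{DavKah:70}, whose short proof we include, and on two consequences. In this section $A,B$ are symmetric and $d=\|A-B\|$.

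\begin{lemma}\label{lem:dk}
If $a<b$, $P=P_A(-\infty,a]$ and $Q=P_B[b,\infty)$, then $\|PQ\|\le d/(b-a)$.
\end{lemma}
\begin{proof}
Suppose $s=\|PQ\|>0$ and take unit singular vectors $u=Pu$ and $w=Qw$ with $Pw=su$ and $Qu=sw$. Then
\[ d\ge\langle Bw,u\rangle-\langle w,Au\rangle=s\langle Bw,w\rangle-s\langle u,Au\rangle\ge s(b-a), \]
as claimed. \qed
\end{proof}

\begin{lemma}\label{lem:corner}
If $Q=P_B[0,\infty)$, then $\|QA_-Q\|\le2d$.
\end{lemma}
\begin{proof}
For a unit vector $w=Qw$, Lemma \ref{lem:dk} gives
\[ \langle A_-w,w\rangle=\int_0^\infty\|P_A(-\infty,-t]\,w\|^2\,\mathrm{d}t\le\int_0^\infty\min(1,d^2/t^2)\,\mathrm{d}t=2d, \]
which is the statement. \qed
\end{proof}

\noindent Fix a smooth function $\chi:\rset\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

\begin{lemma}\label{lem:cut}
For all $w\in\rset^n$ we have $\|(\chi(A)-\chi(B))w\|\le c\,d\,\|(I+|B|)^{-1/2}w\|$.
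\end{lemma}
\begin{proof}
As $\chi'$ is smooth with compact support, $\chi'(t)=\int\phi(\xi)e^{i\xi t}\mathrm{d}\xi$ for an integrable $\phi$. The standard bound $\|e^{i\xi A}-e^{i\xi B}\|\le|\xi|d$ then gives
\[ \|\chi(A)-\chi(B)\|=\Big\|\int\phi(\xi)\frac{e^{i\xi A}-e^{i\xi B}}{i\xi}\,\mathrm{d}\xi\Big\|\le c\,d. \]
Write $w=w_0+\sum_{j\ge2}(w_j^++w_j^-)$, where $w_0$ and $w_j^\pm$ correspond to the eigenvalues of $B$ in $(-4,4)$ and in $\pm[2^j,2^{j+1})$. The component $w_0$ contributes at most $cd\|w_0\|$, and $\|w_0\|\le\sqrt5\|(I+|B|)^{-1/2}w\|$. Since $\chi(B)w_j^+=w_j^+$ and $\chi(B)w_j^-=0$, Lemma \ref{lem:dk} yields
\begin{align*}
\|(\chi(A)-\chi(B))w_j^+\|&\le\|P_A(-\infty,2]\,w_j^+\|\le2^{1-j}d\,\|w_j^+\|,\\
\|(\chi(A)-\chi(B))w_j^-\|&\le\|P_A[1,\infty)\,w_j^-\|\le2^{-j}d\,\|w_j^-\|.
\end{align*}
Finally, by the Cauchy--Schwarz inequality,
\[ \sum_{j\ge2}2^{-j}\|w_j^\pm\|\le\Big(\sum_{j\ge2}2^{-j}\|w_j^\pm\|^2\Big)^{1/2}\le\sqrt3\,\|(I+|B|)^{-1/2}w\|. \]
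Adding the contributions proves the lemma. \qed
\end{proof}

\section{Convexified higher-order DC algorithm}
Apart from Theorem \ref{th:disc}, we work under the following assumption.

\begin{assumption}\label{as:1}
In problem \eqref{eq:problem} we have $\psi=0$, and:
\begin{enumerate}
\item The convex functions $f$ and $g$ have Lipschitz Hessians on $\rset^n$, with constants $L_2^f$ and $L_2^g$. We put $L=L_2^f+L_2^g$.
\item The value $F^*=\inf F$ is finite, and $F(x_0)-F^*\le\Delta$.
\end{enumerate}
\end{assumption}

\noindent Write $v_k=\nabla F(x_k)$ and $H_k=\nabla^2f(x_k)-\nabla^2g(x_k)$. We call a symmetric matrix $C_k$ \textit{admissible} if $C_k\succeq0$ and $D_k:=C_k-H_k\succeq0$. For such a matrix and $M\ge L$, the model
\[ m_k(x_k+h):=F(x_k)+\langle v_k,h\rangle+\frac12\langle C_kh,h\rangle+\frac M6\|h\|^3 \]
is strictly convex and lies above $F$. Using $H_k$ in place of $C_k$ would give the model of \cite{Nec:24} for $p=q=2$. The convexified algorithm, called \textit{CHO-DC}, is:

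\begin{center}
\fbox{\parbox{11cm}{
\textbf{Algorithm CHO-DC}
\begin{enumerate}
\item[] Input: $x_0\in\rset^n$ and $M>0$ with $M\ge L$.
\item[] For $k\ge0$, select an admissible $C_k$ and set
\[ x_{k+1}=\arg\min_y m_k(y). \]
\end{enumerate}}}
\end{center}

\noindent The step $h_k=x_{k+1}-x_k$ is characterized by
\begin{equation}\label{eq:step}
(C_k+\lambda_kI)h_k=-v_k,
\end{equation}
with $\lambda_k=\frac M2\|h_k\|$. We denote by $N(\epsilon)$ the first index $k$ with $S_F(x_k)\le\epsilon$, and we put $\delta_k=F(x_k)-F(x_{k+1})$.

The choice $C_k=\nabla^2f(x_k)$ linearizes $g$. More generally, an admissible $C_k\preceq\nabla^2f(x_k)$ keeps a portion $X_k=\nabla^2f(x_k)-C_k$ of the curvature of $g$, with $0\preceq X_k\preceq\nabla^2g(x_k)$. A \textit{spectral rule} is a choice $C_k=\sigma(H_k)$, where
\[ \sigma(0)=0\quad\text{and}\quad t_+\le\sigma(t)\le K(1+|t|)\quad\forall t\in\rset \]
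for some $K>0$. We do not require $\sigma$ to be continuous or monotone. The \textit{projection rule} is $\sigma(t)=t_+$.

Note that for $M\ge2L$ every iteration is an exact DCA step. Indeed, the Hessian of $m_k-F$ at $x_k+h$ is at least $D_k+(M/2-L)\|h\|I\succeq0$. Thus $F=m_k-(m_k-F)$ is a DC decomposition, and its second component has zero gradient at $x_k$. Regarding implementation, a spectral rule costs one eigendecomposition per iteration, after which \eqref{eq:step} reduces to a monotone scalar equation for $\lambda_k$. The degenerate case of the cubic subproblem \cite[Section 5]{NesPol:06} never occurs.

\section{Convergence analysis for the projection rule}
We start with a descent estimate valid for all admissible matrices. It shows that the discarded curvature $D_k$ also contributes to the decrease.

\begin{lemma}\label{lem:descent}
Let Assumption \ref{as:1} hold, let $C_k$ be admissible and let \eqref{eq:step} hold with some $\lambda_k\ge\frac L2\|h_k\|$. Then
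\begin{align}
&\delta_k\ge\tfrac12\langle(C_k+D_k)h_k,h_k\rangle+\tfrac23\lambda_k\|h_k\|^2,\label{eq:dec}\\
&\|v_{k+1}+D_kh_k\|\le2\lambda_k\|h_k\|.\label{eq:grad}
\end{align}
\end{lemma}
\begin{proof}
Since $\nabla^2F$ is $L$-Lipschitz, we have
\[ -\delta_k\le\langle v_k,h_k\rangle+\tfrac12\langle H_kh_k,h_k\rangle+\tfrac L6\|h_k\|^3 \]
and
\begin{equation}\label{eq:taylor}
\|v_{k+1}-v_k-H_kh_k\|\le\tfrac L2\|h_k\|^2.
\end{equation}
Substitute \eqref{eq:step} and $H_k=C_k-D_k$, and use $L\|h_k\|\le2\lambda_k$. \qed
\end{proof}

\noindent The term $D_kh_k$ in \eqref{eq:grad} is of first order in $h_k$. So the bound $\|v_{k+1}\|=\mathcal{O}(\|h_k\|^2)$ behind the analyses in \cite{NesPol:06,Nec:24} is false here. We charge one part of $v_{k+1}$ to the preceding step and the other part to the following one.

\begin{lemma}\label{lem:two}
Let the hypotheses of Lemma \ref{lem:descent} hold at iterations $k$ and $k+1$, both with the projection rule. Then
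\begin{equation}\label{eq:two}
\|v_{k+1}\|^2\le14\lambda_k\delta_k+\tfrac32\lambda_{k+1}\delta_{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q=P_{H_{k+1}}[0,\infty)$. As $D_k=(H_k)_-$, Lemma \ref{lem:corner} gives
\[ \|QD_k^{1/2}\|^2=\|QD_kQ\|\le2L\|h_k\|\le4\lambda_k. \]
Put $\alpha=\|D_k^{1/2}h_k\|$ and $\beta=\sqrt{\lambda_k}\|h_k\|$. By \eqref{eq:grad}, the Cauchy--Schwarz inequality and \eqref{eq:dec},
\[ \|Qv_{k+1}\|^2\le4\lambda_k(\alpha+\beta)^2\le4\lambda_k\big(2+\tfrac32\big)\big(\tfrac12\alpha^2+\tfrac23\beta^2\big)\le14\lambda_k\delta_k. \]
On the other hand $(I-Q)C_{k+1}=0$, so \eqref{eq:step} and \eqref{eq:dec} at iteration $k+1$ give
\[ \|(I-Q)v_{k+1}\|^2\le\lambda_{k+1}^2\|h_{k+1}\|^2\le\tfrac32\lambda_{k+1}\delta_{k+1}. \]
The sum of the two estimates is \eqref{eq:two}. \qed
\end{proof}

\begin{theorem}\label{th:proj}
Under Assumption \ref{as:1}, the iterates of CHO-DC with the projection rule satisfy
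\[ \sum_{k=1}^\infty\|v_k\|^{3/2}\le12\sqrt M\Delta\qquad\text{and}\qquad\min_{i=1:k}\|v_i\|\le\Big(\frac{12\sqrt M\Delta}{k}\Big)^{2/3}. \]
\end{theorem}
\begin{proof}
For any admissible $C_k$, relation \eqref{eq:dec} with $\lambda_k=\frac M2\|h_k\|$ gives
\begin{equation}\label{eq:cube}
\|h_k\|^3\le3\delta_k/M\quad\text{and}\quad\lambda_k^3\le3M^2\delta_k/8.
\end{equation}
Insert this in \eqref{eq:two} and raise to the power $3/4$. Since $14^{3/4}(3/8)^{1/4}<6$,
\begin{equation}\label{eq:three}
\|v_{k+1}\|^{3/2}\le6\sqrt M(\delta_k+\delta_{k+1}).
\end{equation}
Both statements follow from $\sum_k\delta_k\le\Delta$. \qed
\end{proof}

\noindent This matches the lower bound of \cite{CarDuc:20} when $M$ is of order $L$. Convergence of the whole sequence under the Kurdyka--\L{}ojasiewicz (KL) property, proved in \cite{Nec:24} for the nonconvex model, is retained as well. The argument is that of \cite{BolSab:14}, applied to $\delta_k^{1/3}$ in place of the step length.

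\begin{corollary}
In Theorem \ref{th:proj}, let $(x_k)_{k\ge0}$ be bounded and $F_*=\lim F(x_k)$. Suppose that $\varphi'(F(x)-F_*)\|\nabla F(x)\|\ge1$ for a concave increasing differentiable $\varphi\ge0$, whenever $x$ is near the set of limit points and $F(x)-F_*$ is positive and small. Then $(x_k)_{k\ge0}$ converges to a stationary point.
\end{corollary}
\begin{proof}
If $F(x_k)=F_*$ for some $k$, the sequence is eventually constant by \eqref{eq:cube}. Otherwise put $u_k=\delta_k^{1/3}$, $\varphi_k=\varphi(F(x_k)-F_*)$ and $\gamma=(36M)^{1/3}$. For large $k$, concavity and \eqref{eq:three} give
\[ u_k^3\le(\varphi_k-\varphi_{k+1})\|v_k\|\le\gamma(\varphi_k-\varphi_{k+1})(u_{k-1}+u_k)^2. \]
By the arithmetic-geometric mean inequality, $u_k\le\frac14(u_{k-1}+u_k)+3\gamma(\varphi_k-\varphi_{k+1})$. Hence $\sum u_k<\infty$, and $\sum\|h_k\|<\infty$ by \eqref{eq:cube}. The limit is stationary because $v_k\to0$. \qed
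\end{proof}

\noindent Lemma \ref{lem:two} leaves $\lambda_k$ free, which lets us remove the scalar equation. For convex $F$, iteration \eqref{eq:explicit} is the gradient regularized Newton method of \cite{Mis:23,DoiNes:24}. Its nonconvex versions in \cite{GraJer:23,ZhoXu:25} use negative curvature steps. The next result shows that projecting the Hessian is enough.

\begin{theorem}\label{th:explicit}
Let Assumption \ref{as:1} hold, $M\ge L$, $M>0$ and $0<\epsilon<\|v_0\|$. Then iteration \eqref{eq:explicit} satisfies
\[ N(\epsilon)\le1+56\sqrt M\Delta\,\epsilon^{-3/2}+\log_4(\|v_0\|/\epsilon). \]
\end{theorem}
\begin{proof}
Here $\lambda_k=\sqrt{M\|v_k\|}$ and $\|h_k\|\le\|v_k\|/\lambda_k=\lambda_k/M$, so Lemma \ref{lem:two} applies. Suppose that $u_k:=\|v_k\|/\epsilon>1$ for $k=0:N$. We claim that
\[ 1+\log_4u_{k+1}-\log_4u_k\le28\sqrt M\epsilon^{-3/2}(\delta_k+\delta_{k+1})\qquad\forall k<N. \]
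If $u_{k+1}<u_k/4$, the left side is negative. Otherwise $\lambda_k\le2\lambda_{k+1}$, and \eqref{eq:two} shows that the right side is at least $u_{k+1}^{3/2}\ge1+\log_4u_{k+1}$. This proves the claim. Summing it gives $N\le56\sqrt M\Delta\epsilon^{-3/2}+\log_4u_0$. \qed
\end{proof}

\section{Convergence analysis for general spectral rules}
Negative eigenvalues cannot be arbitrarily large along the iterates. If $H_k$ has an eigenvalue $-t<0$, then a move of length $2t/M$ along its eigenvector, with the appropriate sign, lowers $F$ by at least $2t^3/(3M^2)$. Hence
\[ H_k\succeq-\Gamma I,\qquad\text{where }\ \Gamma:=(3M^2\Delta/2)^{1/3}. \]
The complexity of a spectral rule is governed by the finite number
\begin{equation}\label{eq:kappa}
\kappa=\kappa_\sigma(\epsilon):=\max\bigg\{1,\ \sup_{t\ge-\Gamma,\ t\ne0}\min\Big(\frac{\sigma(t)}{|t|},\Big(\frac{\sigma(t)^2}{M\epsilon}\Big)^{1/3}\Big)\bigg\}.
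\end{equation}
It is convenient to rescale. With $\eta=\sqrt{\epsilon/(M\kappa)}$, replace $F$ by $F(\eta\,\cdot)/(M\eta^3)$ and $\sigma$ by $\sigma(M\eta\,\cdot)/(M\eta)$. A run of CHO-DC is mapped to another run, in which
\begin{equation}\label{eq:norm}
M=1\quad\text{and}\quad\epsilon=\kappa.
\end{equation}
The quantities $\kappa$, $\|v_k\|/\epsilon$ and $\sqrt M\Delta\epsilon^{-3/2}$ are unchanged.

When $\sigma$ is positive on the negative axis, two iterations no longer suffice to turn a large gradient into a large decrease. We show instead that the part of the gradient on the very negative eigenvalues grows and the part on the very positive eigenvalues shrinks, unless the objective decreases substantially.

\begin{theorem}\label{th:upper}
Under Assumption \ref{as:1}, CHO-DC with a spectral rule $\sigma$ satisfies, with $\kappa=\kappa_\sigma(\epsilon)$,
\[ N(\epsilon)\le c\Big(1+\sqrt M\Delta\Big(\frac\kappa\epsilon\Big)^{3/2}+\kappa\ln\Big(1+\frac{\|v_0\|}\epsilon\Big)\Big). \]
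\end{theorem}
\begin{proof}
Assume \eqref{eq:norm}. By \eqref{eq:kappa}, every eigenvalue $t$ of $H_k$ satisfies $\sigma(t)\le\kappa\max(|t|,\kappa)$, and therefore $\sigma(t)+\lambda_k\le\kappa^2(1+\lambda_k)(1+|t|/\kappa)$. For $v_k\neq0$, relations \eqref{eq:step} and \eqref{eq:dec} give $\langle(C_k+\lambda_kI)^{-1}v_k,v_k\rangle\le2\delta_k$. Thus, for all $k$,
\begin{equation}\label{eq:omega}
\|(I+|H_k|/\kappa)^{-1/2}v_k\|\le\kappa\omega_k,\qquad\omega_k:=\sqrt{2(1+\lambda_k)\delta_k}.
\end{equation}
Define $a_k=\|\chi(-H_k/\kappa)v_k\|$ and $b_k=\|\chi(H_k/\kappa)v_k\|$. The function $1-\chi(s)-\chi(-s)$ has values in $[0,1]$ and vanishes for $|s|\ge2$, so
\begin{equation}\label{eq:split}
\|v_k\|\le a_k+b_k+\sqrt3\,\kappa\omega_k.
\end{equation}
Fix an integer $N\le N(\epsilon)$ and let $k<N$, so that $\|v_k\|>\kappa$.

\medskip
\noindent\textit{Step 1: recurrences for $a_k$ and $b_k$.} We have $v_k+H_kh_k=r_k(H_k)v_k$, where $r_k(t)=1-t/(\sigma(t)+\lambda_k)$. With $\theta_k=1/(\kappa+\lambda_k)$,
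\[ r_k(t)\ge1+\theta_k\ \text{ for }-\Gamma\le t\le-\kappa,\qquad0\le r_k(t)\le1-\theta_k\ \text{ for }t\ge\kappa. \]
Apply Lemma \ref{lem:cut} with $A=\pm H_k/\kappa$, $B=\pm H_{k+1}/\kappa$ and $w=v_{k+1}$, for which $d\le\|h_k\|/\kappa$. Together with \eqref{eq:omega} and \eqref{eq:taylor}, it gives
\[ \|\chi(\pm H_{k+1}/\kappa)v_{k+1}-\chi(\pm H_k/\kappa)r_k(H_k)v_k\|\le\beta_k, \]
where $\beta_k:=c\|h_k\|\omega_{k+1}+\frac12\|h_k\|^2$. Since functions of $H_k$ commute, we obtain
\begin{equation}\label{eq:ab}
a_{k+1}\ge(1+\theta_k)a_k-\beta_k,\qquad b_{k+1}\le(1-\theta_k)b_k+\beta_k.
\end{equation}
Moreover, with $d_k=\delta_k+\delta_{k+1}$, relation \eqref{eq:cube} yields $\beta_k\le c(d_k^{2/3}+d_k)$.

\medskip
\noindent\textit{Step 2: a potential.} The function $\Lambda(b)=\kappa\ln(1+b/\kappa)$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$. For $\Phi_k=a_k-\Lambda(b_k)$, the recurrences \eqref{eq:ab} therefore imply
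\begin{equation}\label{eq:pot}
\Phi_{k+1}-\Phi_k\ge\theta_ka_k+\theta_k\frac{\kappa b_k}{\kappa+b_k}-2\beta_k.
\end{equation}
Choose an absolute constant $d_*>0$ such that $d_k\le d_*$ implies $\lambda_k\le1$, $\sqrt3\,\omega_k\le1/2$ and $\beta_k\le1/40$. If $d_k\le d_*$, then $\theta_k\ge1/(2\kappa)$, and $\max(a_k,b_k)\ge\kappa/4$ by \eqref{eq:split}. The right side of \eqref{eq:pot} is then at least $1/10-1/20$. If $d_k>d_*$, then $1/20+2\beta_k\le cd_k$. In both cases $\Phi_{k+1}-\Phi_k\ge1/20-cd_k$. Summation gives
\begin{equation}\label{eq:sum}
N/20\le a_N+\Lambda(\|v_0\|)+c\Delta.
\end{equation}

\noindent\textit{Step 3: the term $a_N$.} If $\Gamma\le\kappa$, then $a_N=0$. Otherwise $\Gamma>\kappa\ge1$. From $\delta_N\le\Delta=2\Gamma^3/3$ and \eqref{eq:cube} we get $\lambda_N\le\Gamma$ and $\omega_N\le c\Gamma^2$. Only eigenvalues in $[-\Gamma,0]$ contribute to $a_N$, so \eqref{eq:omega} gives
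\[ a_N\le(1+\Gamma/\kappa)^{1/2}\kappa\omega_N\le\sqrt2\,\Gamma\omega_N\le c\Delta. \]
Inserting this in \eqref{eq:sum} and undoing the scaling proves the theorem. \qed
\end{proof}

\section{Lower bounds for convex models}
Most of our examples come from one construction. It makes the algorithm see the same gradient and Hessian at every iteration.

\begin{lemma}\label{lem:slow}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $H,C$ be symmetric $2\times2$ matrices with $C\succeq0$ and $C\succeq H$. Let $h\ne0$ satisfy $\|Hh\|\le c_0M\|h\|^2$, and put $v=-(C+\frac M2\|h\|I)h$. For every $N\ge1$ there is a coercive $F=f-g$ on $\rset^2$, with $f$ convex, $g$ convex quadratic and $L\le M$, such that $\nabla F(kh)=v$ and $\nabla^2F(kh)=H$ for $k=0:N$, and
\begin{equation}\label{eq:gap}
F(0)-F^*\le N|\langle v,h\rangle|+c\big(M^{-1/2}\|v\|^{3/2}+M^{-2}\|H_-\|^3\big).
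\end{equation}
In particular, CHO-DC with $x_0=0$ and $C_k=C$ generates $x_k=kh$ for $k=0:N$.
\end{lemma}
\begin{proof}
Take orthonormal coordinates $x=(y,z)$ with $h=(\ell,0)$, $\ell>0$. The matrix $E=H-\diag(0,H_{22})$ satisfies $\|E\|\le2\|Hh\|/\ell\le2c_0M\ell$. Fix a smooth $\zeta:\rset^2\to[0,1]$, equal to $1$ near the origin and supported in the ball of radius $1/3$. Define
\begin{align*}
F(x)={}&\langle v,x\rangle+\frac{H_{22}}2z^2+\frac M{12}\big(|z|^3+\text{dist}(y,[0,N\ell])^3\big)\\
&+\frac12\sum_{k=0}^N\zeta\Big(\frac{x-kh}\ell\Big)\langle E(x-kh),x-kh\rangle.
\end{align*}
This function is coercive and has the required derivatives at the points $kh$. The Hessian of the first line is $M/2$-Lipschitz. The terms of the sum have disjoint supports and third derivatives bounded by $c\|E\|/\ell$, which is at most $M/2$ when $c_0$ is small enough. As $\nabla^2F$ is bounded below, $f=F+g$ is convex for a large multiple $g$ of $\|x\|^2$.

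To prove \eqref{eq:gap}, note that $F(0)=0$, $H_{22}\ge-\|H_-\|$ and
\[ \langle v,x\rangle\ge-N|\langle v,h\rangle|-\|v\|\big(|z|+\text{dist}(y,[0,N\ell])\big). \]
The second line of $F$ is at most $M\ell^3$ in absolute value, and $M\ell^3\le cM^{-1/2}\|v\|^{3/2}$ because $\|v\|\ge M\ell^2/2$. Minimizing the resulting cubic polynomials in $|z|$ and in $\text{dist}(y,[0,N\ell])$ gives \eqref{eq:gap}. The last statement follows from \eqref{eq:step}. \qed
\end{proof}

\begin{theorem}\label{th:lower}
Let $\sigma$ be a spectral rule, and let $M,\Delta,\epsilon>0$ satisfy $\epsilon^{3/2}\le\sqrt M\Delta$. There is a problem \eqref{eq:problem} on $\rset^2$ with $\psi=0$, $L\le M$, $F(x_0)-F^*\le c\Delta$ and $\|v_0\|\le c\epsilon$, on which CHO-DC has
\[ N(\epsilon)\ge\sqrt M\Delta\,\big(\kappa_\sigma(\epsilon)/\epsilon\big)^{3/2}. \]
\end{theorem}
\begin{proof}
Assume \eqref{eq:norm}, so that $1\le\kappa^{3/2}\le\Delta$. We need data for Lemma \ref{lem:slow} with
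\[ C=\sigma(H),\quad\|H_-\|\le\Gamma,\quad2\kappa\le\|v\|\le c\kappa,\quad|\langle v,h\rangle|\le c. \]
The choice $N=\lceil\Delta\rceil$ then proves the theorem.

If $\kappa=1$, take $H=C=0$ and $\|h\|=2$. If $\kappa>1$, choose $t\ge-\Gamma$ for which the minimum in \eqref{eq:kappa} is at least $\kappa/2$. Then $\sigma(t)\ge\kappa|t|/2$ and $\sigma(t)\ge\kappa^2/3$. Put
\[ H=\diag(t,0),\quad\ell=\max(6,2/\sqrt{c_0}),\quad\alpha=2\kappa/\sigma(t),\quad h=(\alpha,\sqrt{\ell^2-\alpha^2}). \]
This is well defined since $\alpha\le6/\kappa\le\ell$. We have $\|Hh\|=|t|\alpha\le4\le c_0\ell^2$ and $v=-(2\kappa,0)-\frac\ell2h$. Hence $2\kappa\le\|v\|\le2\kappa+\ell^2/2$ and $|\langle v,h\rangle|\le12+\ell^3/2$, as required. \qed
\end{proof}

\noindent Thus the leading term in Theorem \ref{th:upper} is sharp for each rule, up to absolute factors in the bound and in $\Delta$. In the next statement the worst case is taken for fixed $M$ and fixed bounds on the initial gap and gradient, and $\epsilon\to0$.

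\begin{corollary}
(i) A spectral rule has worst-case complexity $\mathcal{O}(\epsilon^{-3/2})$ if and only if $\sigma(t)=\mathcal{O}(|t|)$ as $t\to0$.\\
(ii) Let $a\in[0,1]$, $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=|t|^a$ for $t<0$. Then the worst-case complexity is $\Theta(\epsilon^{-(6-3a)/(3-a)})$.
\end{corollary}
\begin{proof}
As $\epsilon\downarrow0$, the number $\kappa_\sigma(\epsilon)$ increases to $\sup_{t\ge-\Gamma,\,t\neq0}\sigma(t)/|t|$. By the growth condition on $\sigma$, this is finite exactly when $\sigma(t)=\mathcal{O}(|t|)$ near zero. In (ii), the two terms of the minimum in \eqref{eq:kappa} balance at $-t=(M\epsilon)^{1/(3-a)}$, so $\kappa_\sigma(\epsilon)=(M\epsilon)^{-(1-a)/(3-a)}$ for small $\epsilon$. Neither conclusion depends on $\Gamma$, and Theorems \ref{th:upper} and \ref{th:lower} finish the proof. \qed
\end{proof}

\noindent For example, $|H_k|$ gives the exponent $3/2$, square roots of the moduli of the negative eigenvalues give $9/5$, and a fixed positive replacement gives $2$. We now turn to choices that are not spectral rules.

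\begin{theorem}\label{th:slow}
Let $M,\Delta,\epsilon>0$ satisfy $\epsilon^{3/2}\le\sqrt M\Delta$. In each case below there is a problem \eqref{eq:problem} on $\rset^2$ with $\psi=0$, $L\le M$ and $F(x_0)-F^*\le c\Delta$, on which CHO-DC has $N(\epsilon)\ge\Gamma\Delta\epsilon^{-2}$:
\begin{enumerate}
\item for the shift $C_k=H_k+\|(H_k)_-\|I$;
\item for some choice with $(H_k)_+\preceq C_k\preceq2(H_k)_+$;
\item for every admissible choice with $C_k\preceq\nabla^2f(x_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The hypothesis gives $\Gamma^2\ge M\epsilon$ and $\Gamma\Delta\ge\epsilon^2$. Put $N=\lceil\Gamma\Delta\epsilon^{-2}\rceil$. In the first two cases it suffices to apply Lemma \ref{lem:slow} with $2\epsilon\le\|v\|\le c\epsilon$, $|\langle v,h\rangle|\le c\epsilon^2/\Gamma$ and $\|H_-\|\le\Gamma$.

\medskip
\noindent\textit{Case 1.} Take $H=\diag(0,-\Gamma)$, $C=\diag(\Gamma,0)$ and $h=(2\epsilon/\Gamma,0)$. Then $Hh=0$, $2\epsilon\le\|v\|\le4\epsilon$ and $|\langle v,h\rangle|\le8\epsilon^2/\Gamma$.

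\medskip
\noindent\textit{Case 2.} Define $\ell$ by $c_0M\ell^3=16\epsilon^2/\Gamma$ and put $\mu=c_0M\ell$. Take $H=\diag(\Gamma,\mu)$, $h=(0,\ell)$ and $C=H+\frac12uu^T$ with $u=(\sqrt\Gamma,\sqrt\mu)$. Then $H\preceq C\preceq2H$ and $\|Hh\|=c_0M\ell^2$. The first entry of $v$ is $-2\epsilon$, and the second has modulus at most $2M\ell^2\le c\epsilon$. Finally, $|\langle v,h\rangle|\le2M\ell^3\le c\epsilon^2/\Gamma$.

\medskip
\noindent\textit{Case 3.} Let $R=2\epsilon(N+1)/\Gamma$, $x_0=0$, $g(y,z)=\frac\Gamma2y^2$ and
\[ f(y,z)=\frac\Gamma2(y+\theta z)^2-2\epsilon y+\frac M6\big((|y|-R)_+^3+(|z|-R)_+^3\big). \]
First run CHO-DC with $C_k=\nabla^2f(x_k)$. For $\theta=0$, each of the first $N$ steps increases $y$ by at most $2\epsilon/\Gamma$ and leaves $z=0$. So $x_0,\dots,x_N$ lie in the open square $(-R,R)^2$ and have gradient norm $2\epsilon$. Also $F(x_0)-F^*\le2\epsilon R+c\epsilon^{3/2}/\sqrt M\le c\Delta$.

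These iterates depend continuously on $\theta$, and so does $F^*$, by uniform coercivity. Fix $\theta>0$ so small that the iterates stay in the square with gradient norm above $\epsilon$, and the gap stays below $c\Delta$. In the square, $\nabla^2f$ and $\nabla^2g$ now have rank one and different ranges. An admissible $C\preceq\nabla^2f$ gives a matrix $X=\nabla^2f-C\succeq0$ lying below both Hessians. Its range is contained in both ranges, so $X=0$. Every permitted choice therefore generates these same iterates. \qed
\end{proof}

\noindent Note that $(H_k)_+$ and $2(H_k)_+$ are both optimal spectral rules. Case 2 thus shows that bounds in the semidefinite order cannot replace the spectral form of $C_k$ in Theorem \ref{th:upper}. Case 3 shows that a fast convex model must sometimes exceed, in some directions, the model obtained by linearizing $g$. Our last result explains the restriction $\psi=0$.

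\begin{theorem}\label{th:disc}
Let $0<\epsilon\le1/2$ and $x=(y,z)\in\rset^2$. Take $f(x)=2\epsilon y$, $g(x)=\frac12\|x\|^2$, $\psi$ the indicator of the disc $\|x\|\le1/\epsilon$, and $x_0=(0,1/\epsilon)$. Then $L=0$ and $F(x_0)-F^*=2$. Suppose that for each $k$ there is a convex function $m_k\ge F$ with $m_k(x_{k+1})\le m_k(x_k)=F(x_k)$. Then $N(\epsilon)\ge\epsilon^{-2}/16$.
\end{theorem}
\begin{proof}
The minimum is attained at $(-1/\epsilon,0)$, which gives the gap. By convexity, $F\le m_k\le F(x_k)$ on the segment $[x_k,x_{k+1}]$. Hence the segment lies in the disc and $\langle\nabla(f-g)(x_k),h_k\rangle\le0$. It follows that $\delta_k\ge\frac12\|h_k\|^2$, so $\sum_k\|h_k\|^2\le4$.

In the interior of the disc we have $S_F(x)\ge|z|$. On its boundary, the tangential component of a subgradient gives $S_F(x)\ge2\epsilon^2|z|$. In both cases $S_F(x)\le\epsilon$ forces $|z|\le1/(2\epsilon)$. If $x_N$ is $\epsilon$-stationary, then
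\[ \frac1{4\epsilon^2}\le\|x_N-x_0\|^2\le N\sum_{k<N}\|h_k\|^2\le4N, \]
which proves the bound. \qed
\end{proof}

\noindent With its nonconvex model, HO-DC needs only $\mathcal{O}(\epsilon^{-3/2})$ iterations on this problem \cite{Nec:24}.

\section{Conclusions}
For smooth DC problems, the second-order HO-DC model can be made convex without losing the optimal complexity, and formula \eqref{eq:kappa} gives the cost of every spectral rule. For composite problems, convex upper models cannot attain that complexity in general. Our bounds count iterations in exact arithmetic and concern first-order stationarity only, since CHO-DC does not leave an exact saddle point. A characterization of the optimal rules that are not spectral, such as those based on indefinite factorizations, remains open.

\end{document}
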